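# WORST-CASE CONVERGENCE TIME OF WEIGHT-BALANCING ALGORITHMS UNDER LOCAL SELECTION RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed optimization over a directed graph often starts by generating a weight-balanced integer matrix. In the algorithms studied by Lou and Wang, a node with surplus incoming weight passes it at once to a neighbor of least imbalance, and an unspecified selection rule resolves ties. We ask how fast the best rule is. Suppose that each node observes the weights and imbalances within $r$ hops, has unlimited memory, and receives no other messages. We prove that, on strongly connected graphs with $n$ nodes, the best worst-case expected number of rounds $T^*$ satisfies $\log T^*=\Theta(n/r+\log n)$. The lower bound holds for randomized rules, unit initial weights, and in- and out-degrees at most two. The upper bound holds for all integer initial weights and uses a deterministic rule with node numbers and a common clock. In the usual case $r=1$, a simple rule takes at most $n2^n$ rounds, while round-robin and uniformly random choices can take $2^{\Omega(n\log n)}$. The lower bound extends to local algorithms that split the surplus into integer parts, and it contradicts published polynomial time bounds. If numbered nodes may postpone their corrections, $O(n^3)$ rounds suffice with $r=1$.

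**Key words:** *weight-balanced digraphs, distributed algorithms, selection rules, convergence time, lower bounds*

**Mathematics Subject Classification:** *68W15, 68Q17, 05C20*

## 1 Introduction

Many distributed algorithms for optimization and averaging need a doubly stochastic matrix that respects the communication graph. On a directed graph, the nodes must first construct one. A standard method is to find integer weights for which every node has equal incoming and outgoing weight, and then to add self-loops and normalize [3].

Lou and Wang [8] rely on this method to estimate the minimum error of ε-optimal solutions in multi-objective optimization. They start from the mirror imbalance-correcting algorithm of Gharesifard and Cortés [3] and remove its tie-breaking rule. This gives a class of algorithms, one for each *selection rule*. They compute the decrease of the total imbalance in one round and observe that the convergence time depends on the rule. It is therefore natural to ask which rule is best.

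One might expect the answer to affect only the degree of a polynomial, since polynomial bounds have been stated for algorithms of this kind [3, 10, 11]. We show that every rule based on neighborhood observations is exponential in the worst case, and we determine the order of the best exponent. Our contributions are as follows.

- For every rule that observes only weights and imbalances within $r$ hops, some graph with unit weights and in- and out-degrees at most two needs more than $2^{\lfloor (n+1)/(4r+3)\rfloor}$ rounds with probability at least $1/2$, provided that this exponent is at least two. The bound covers every such local algorithm that forwards its whole surplus immediately in integer parts. In particular, the polynomial bounds just mentioned cannot hold.
- For $r=1$ we give a rule that converges within $n2^n$ rounds from any integer matrix with a strongly connected graph. Round-robin selection can need $2^{\Omega(n\log n)}$ rounds. For general $r$, a rule using node numbers and a common clock converges within $12n^5 2^{25n/r}$ rounds. Thus a polynomial rule exists exactly when $r=\Omega(n/\log n)$.
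- On the hard graphs, slow balancing also makes the resulting doubly stochastic matrix slow for averaging. The obstruction comes from immediate forwarding: numbered nodes with a common clock that may wait can balance the graph in $O(n^3)$ rounds from one-hop observations.

Section 2 states the problem. Section 3 reviews earlier work and proves the lower bounds. Section 4 presents the rules and their analysis. Section 5 treats averaging and postponed corrections, and Section 6 concludes.

## 2 Preliminaries and Problem Formulation

### 2.1 Notation and Terminology

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and let $B(0)=(b_{ij}(0))$ be a nonnegative integer matrix. Its graph has an arc $i\to j$ when $i\ne j$ and $b_{ij}(0)>0$. We always assume that this graph is strongly connected. The set of successors of $i$ is $\mathcal N_i$, and $\operatorname{dist}$ denotes directed distance. Intervals of time consist of integers, and $|I|$ is the number of elements of $I$.

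Round $k$ turns $B(k)$ into $B(k+1)$. The *imbalance* of node $i$ at time $k$ is
$$\nu_i(k)=\sum_j b_{ji}(k)-\sum_j b_{ij}(k).$$
These numbers sum to zero. Node $i$ is *occupied* if $\nu_i(k)>0$, and we then say that it holds $\nu_i(k)$ units. It is *deficient* if $\nu_i(k)<0$. The set of deficient nodes is $D(k)$. The *convergence time* $T$ is the first time at which all imbalances vanish, with $T=\infty$ if there is none.

### 2.2 Selection Rules and Forwarding Algorithms

In algorithm (5.1) of [8], all occupied nodes $i$ simultaneously perform
$$\text{choose } j_i(k)\in\arg\min_{j\in\mathcal N_i}\nu_j(k),\qquad b_{i,j_i(k)}(k+1)=b_{i,j_i(k)}(k)+\nu_i(k).\tag{2.1}$$
The other weights stay fixed. We call the elements of this arg min the *minimizers* of $i$. A selection rule specifies which minimizer is chosen.

**Definition 2.1.** (Local Rules) Let $r\ge1$. The *view* of node $i$ at time $k$ consists of:

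- the subgraph induced by the nodes within $r$ hops of $i$, where hops may go in either direction, together with their node numbers;
- the imbalances of these nodes and the weights of these arcs at all times $0,\dots,k$.

A rule or algorithm is *$r$-local* if each action of $i$ is a function of $n$, $i$, $k$, its view, and a random string $\omega$ that is shared by all nodes and independent of the input.

The information exchanged in [3, 8] is contained in the view with $r=1$. The definition also allows unlimited memory and computation, and both private and common randomness.

**Definition 2.2.** (Forwarding Algorithms) A *forwarding algorithm* keeps a positive integer weight on every arc, and each node changes only its outgoing weights. In each round:

- an occupied node raises them by nonnegative integers whose sum is its imbalance;
- a node with zero imbalance does nothing;
- a deficient node raises none of them, although it may lower them.

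Algorithm (2.1) is a forwarding algorithm under every selection rule.

### 2.3 Problem Formulation

Define
$$T^*(n,r)=\inf_{r\text{-local rules}}\ \sup_{B(0)\text{ of order }n}\ \mathbb E\,T,$$
where $T$ is the convergence time of (2.1). We study two questions.

*Does some 1-local rule make (2.1) converge in polynomial time?*

*How does $T^*(n,r)$ depend on the observation radius $r$?*

Call a round $k<T$ *productive* if some occupied node has a deficient successor, and *quiet* otherwise. A *quiet interval* is an interval of quiet rounds. Proposition 5.1 of [8] bounds the number of productive rounds by half the initial total imbalance. We use a bound that does not involve the weights.

**Lemma 2.3.** *Algorithm (2.1) has the following properties under every rule.*

*(a) $D(k+1)\subseteq D(k)$, with equality if round $k$ is quiet.*

*(b) In a quiet round, every unoccupied successor of an occupied node is a minimizer of that node.*

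*(c) At most $n-1$ rounds are productive. If every quiet interval has fewer than $Q$ elements, then $T\le(n-1)Q$.*

*Proof.* The update gives
$$\nu_j(k+1)=\min\{\nu_j(k),0\}+\sum_{i\text{ occupied}:\ j_i(k)=j}\nu_i(k),$$
which implies (a). In a quiet round the successors of occupied nodes have nonnegative imbalance, which gives (b).

A node with nonzero imbalance at time $k+1$ either belongs to $D(k)$ or was chosen in round $k$. Hence the number of nodes with nonzero imbalance never increases. In a productive round some chosen node belongs to $D(k)$, so this number decreases. It starts at no more than $n$ and is at least two before time $T$. Thus at most $n-1$ rounds are productive. The algorithm cannot finish in a quiet round, and the bound on $T$ follows. □

## 3 Lower Bounds on the Convergence Time

We first review the known algorithms. We then construct graphs on which no local rule can learn where the surplus should go.

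### 3.1 Literature Review on Weight-Balancing Algorithms

Gharesifard and Cortés [3] introduced two forwarding algorithms. Their imbalance-correcting algorithm adds the surplus to a lightest outgoing arc. Their mirror algorithm is (2.1) with a fair rule for ties, and they state a polynomial bound on its convergence time. Rikos, Charalambous and Hadjicostis [11] let an occupied node divide its incoming weight as evenly as possible among its outgoing arcs. A polynomial bound is stated for this algorithm in [10, 11], and in [10] it is asserted for the imbalance-correcting algorithm as well. All three algorithms are 1-local forwarding algorithms.

Lee, Michelusi and Scutari [7] study a quantized algorithm with diminishing steps, which lies outside Definition 2.2. They bound the number of updates between two decreases of the total imbalance by $n^{2n-2}$.

A single unit moving under (2.1) is a token without memory that explores the graph. Particular exploration rules, including moving to the least recently visited neighbor, have been studied in [1, 2, 9], and several are known to be exponentially slow. Chains in which a wrong choice sends the explorer back to the start are also familiar in reinforcement learning [6].

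Our construction is such a chain. Two further features are needed to defeat every local rule. All routes take the same time to return, so that a node learns nothing from its visiting times. Also, all deficient nodes lie beyond the end of the chain although the weights are all one, so that a node learns nothing from the amount of surplus that returns.

### 3.2 A Family of Graphs

Fix $n$ and $r$, and suppose that
$$L=\Big\lfloor\frac{n+1}{4r+3}\Big\rfloor\ge2.\tag{3.1}$$
A *track* is a directed path with $r$ interior nodes, each of which has no arcs besides the two on the path. Take *gates* $g_1,\dots,g_L$, *merge nodes* $m_2,\dots,m_{L+1}$ and *terminals* $t_1,\dots,t_{L-1}$. For $\sigma\in\{0,1\}^L$, the graph $\mathcal G_\sigma$ has the following connections.

1. Two tracks $P_i^0$ and $P_i^1$ leave each gate $g_i$. The track $P_i^{\sigma_i}$ ends at $g_{i+1}$ if $i<L$, and at $t_1$ if $i=L$. The other track ends at $m_{i+1}$.
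2. *Return tracks* lead from $m_i$ to $m_{i+1}$ for $2\le i\le L$, and from $m_{L+1}$ to $g_1$.
3. There are arcs $t_i\to t_{i+1}$ for $1\le i\le L-2$.
4. *Supply tracks* lead from $t_i$ to $g_i$ for $1\le i\le L-1$, and from $t_{L-1}$ to $g_L$.

This uses $3L-1+4Lr\le n$ nodes. Any remaining nodes are inserted into the supply track of $g_1$. We number the nodes independently of $\sigma$, so that $\sigma_i$ determines only the heads of the last arcs of $P_i^0$ and $P_i^1$. Every arc has weight one.

The graph is strongly connected, and all in- and out-degrees are at most two. Each of $m_3,\dots,m_{L+1}$ has imbalance $1$, each terminal has imbalance $-1$, and all other nodes have imbalance zero.

### 3.3 Lower Bound Results

**Theorem 3.1.** *Suppose that (3.1) holds. For every $r$-local forwarding algorithm there is a $\sigma$ such that, on $\mathcal G_\sigma$,*
$$\Pr(T>2^L)\ge\tfrac12 .$$
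*In particular, $T>2^L$ if the algorithm is deterministic.*

*Proof.* Choose $\sigma$ uniformly at random, independently of $\omega$. Let $T_0$ be the first time at which a unit arrives at $t_1$. Before then, $t_1$ is deficient, so $T\ge T_0$. The terminals cannot lower their outgoing weights, which equal one. Thus before time $T_0$ the terminals and supply tracks are inactive, and each of the $L-1$ units advances by one arc per round. Only the gates have choices.

The nodes within $r$ hops of $g_i$ form a star, consisting of $g_i$ and $r$ nodes on each of its four tracks. The far endpoints of these tracks lie outside the star. As a numbered graph, the star is fixed for $i=1$, and depends only on $\sigma_{i-1}$ for $i>1$. Before time $T_0$, its history is determined by $\omega$ and by the entries of units into the incoming track that is not a supply track.

A unit leaving $g_1$ reaches $m_{L+1}$ or $t_1$ exactly $L(r+1)$ rounds later, whatever choices are made. From $m_{L+1}$ it reaches $g_1$ in another $r+1$ rounds. Put $\Pi=(L+1)(r+1)$. Up to time $T_0$, the unit that starts at $m_i$ therefore enters the last return track at the times
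$$(L+1-i)(r+1)+1+\ell\,\Pi,\qquad \ell=0,1,\dots.\tag{3.2}$$
These times depend on neither $\sigma$ nor $\omega$.

Define an auxiliary history of each star for all time, as follows. Feed the star of $g_1$ according to (3.2), and let $g_1$ follow the algorithm. Then feed the star of $g_{i+1}$ with the units that $g_i$ sends into $P_i^{\sigma_i}$, and let $g_{i+1}$ follow the algorithm. If the algorithm prescribes no admissible action for some view, use a fixed admissible action. By induction on time, these histories agree with the true ones up to time $T_0$. By induction on $i$, the auxiliary history of the star of $g_i$ is a function of $\omega,\sigma_1,\dots,\sigma_{i-1}$.

Let $Y_i^0$ and $Y_i^1$ count the units that $g_i$ sends into its two tracks in rounds $0,\dots,2^L-1$ of the auxiliary history, and put $X_i=Y_i^0+Y_i^1$. The pair $(Y_i^0,Y_i^1)$ is independent of $\sigma_i$. No unit starts inside a star. Hence
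$$\mathbb E\,Y_i^{\sigma_i}=\tfrac12\,\mathbb E X_i\quad(1\le i\le L),\qquad X_{i+1}\le Y_i^{\sigma_i}\quad(1\le i<L).$$
By (3.2), $X_1\le(L-1)\lceil 2^L/\Pi\rceil$. If $T_0\le2^L$, then $Y_L^{\sigma_L}\ge1$. Markov's inequality now gives
$$\Pr(T_0\le2^L)\le 2^{-L}(L-1)\Big(\frac{2^L}{\Pi}+1\Big)\le\frac{L-1}{2(L+1)}+\frac1{L+1}=\frac12 .$$
Here we used $\Pi\ge2(L+1)$ and $L^2-1\le2^L$. Some fixed $\sigma$ satisfies the same bound. □

**Remark 3.2.** With $r=1$, Theorem 3.1 shows that each of the three forwarding algorithms in Section 3.1 needs more than $2^{\lfloor(n+1)/7\rfloor}$ rounds on some graph, for every $n\ge13$. The polynomial bounds stated for them in [3, 10, 11] are therefore incorrect. Their finite-time convergence is not in question.

Two obvious rules are slower still. The *uniform rule* chooses a minimizer uniformly at random. The *round-robin rule* is a natural way to make fair decisions: node $i$ chooses the minimizer that it has itself chosen least recently. Successors never chosen come first, in increasing order of their numbers.

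**Proposition 3.3.** *Let $n=3N$ with $N\ge3$. There is a 0–1 matrix on which $\mathbb E\,T\ge(N+1)^{N-1}$ for both the round-robin rule and the uniform rule.*

*Proof.* Take nodes $z_a$, $g_a$, $y_a$ for $1\le a\le N$, and give the $z_a$ the smallest numbers. Use the path
$$g_1\to\dots\to g_N\to y_1\to\dots\to y_N .$$
Add all arcs $g_i\to z_a$ and $z_a\to g_1$, all arcs $y_a\to g_i$ with $i\ge2$, and the arc $y_1\to g_1$. The graph is strongly connected. Each $g_i$ has in- and out-degree $N+1$, each $z_a$ is occupied, and each $y_a$ is deficient.

At time 1 all units are at $g_1$, and from then on they move together. They must reach $g_N$ before the algorithm can finish. Until then, whenever they are at $g_i$, all $N+1$ successors have imbalance zero.

The round-robin rule chooses $g_{i+1}$ only at every $(N+1)$st decision of $g_i$. So $g_1$ makes at least $(N+1)^{N-1}$ decisions. Under the uniform rule, each departure from $g_1$ leads to $g_N$ without a return to $g_1$ with probability $(N+1)^{-(N-1)}$. The expected number of departures is thus $(N+1)^{N-1}$. □

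## 4 Selection Rules with the Optimal Order of Exponent

We now match Theorem 3.1 up to a constant factor in the exponent and a polynomial factor. The rule steers the surplus toward nodes that have not been occupied for a long time. Its analysis must allow for many occupied nodes at once, which can block one another through the arg min in (2.1).

### 4.1 A Rule with Landmarks

The *stamp* $s_u(k)$ of node $u$ is $-\infty$ if $u\in D(k)$. Otherwise it is the last time $k'\le k$ at which $u$ was occupied, or $-1$ if there is no such time. Fix a set $Z\subseteq\mathcal V$ of *landmarks* known to all nodes. The *targets* at time $k$ are the elements of $Z\cup D(k)$.

---

**Rule $R(Z)$**, for an occupied node $i$ in round $k$

**Step 1:** Among the targets $u$ with $1\le\operatorname{dist}(i,u)\le r$, take one that minimizes $(s_u(k),\operatorname{dist}(i,u))$ lexicographically.

**Step 2:** Let $j$ be the first node after $i$ on a shortest path to $u$. If $j$ is a minimizer, choose it.

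**Step 3:** If there is no such target, or if $j$ is not a minimizer, choose any minimizer.

---

This rule is $r$-local. For $r=1$ and $Z=\mathcal V$ it can be implemented as follows: *choose a minimizer whose imbalance was positive least recently*. We call this the *least-recently-occupied rule*. It adapts the least-recently-visited heuristic of [1, 9]. A node needs only an ordered list of its successors, with no node numbers, clock or knowledge of $n$.

We say that $Z$ is *good* for a nonempty set $D$ if every $v\notin D$ has some $u\in Z\cup D$ with
$$\operatorname{dist}(v,u)\le r,\qquad \operatorname{dist}(u,D)<\operatorname{dist}(v,D).\tag{4.1}$$

### 4.2 Convergence Results

Put $\lambda=1$ if $r=1$, and $\lambda=nr$ otherwise. In the next two lemmas, $I=[a,b]$ is a quiet interval throughout which $R(Z)$ is used, and $D$ is its constant set of deficient nodes. A landmark is *new* at time $k\in I$ if it is occupied at time $k$ and at no earlier time of $I$.

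**Lemma 4.1.** *Let $a\le k\le b-\lambda$. Suppose that a node occupied at time $k$ has, within distance $r$, a target that is not occupied at any time in $[a,k]$. Then some landmark is new at a time in $(k,k+\lambda]$.*

*Proof.* Suppose not. Call a target *old* if its stamp is less than $a$. The old targets and their stamps then stay the same throughout $[k,k+\lambda]$, and no old target is occupied.

Let $\varphi(l)$ be the lexicographic minimum of $(s_u(l),\operatorname{dist}(i,u))$ over the nodes $i$ occupied at time $l$ and the old targets $u$ with $\operatorname{dist}(i,u)\le r$. By hypothesis, $\varphi(k)$ is defined.

Suppose that $\varphi(l)$ is defined for some $l\in[k,k+\lambda)$ and is attained at node $i$. Targets that are not old have larger stamps, so the target $u$ taken by $i$ in Step 1 also attains $\varphi(l)$. Let $j$ be the node in Step 2.

If $j=u$, then $j$ is unoccupied because it is old. If $j\ne u$, then $j$ is unoccupied because otherwise the pair $j,u$ would give a smaller value than $\varphi(l)$. By Lemma 2.3(b), node $i$ chooses $j$, and $j$ is occupied at time $l+1$.

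Since old targets stay unoccupied, $j\ne u$. For $r=1$ this is already a contradiction. For $r>1$, the pair $j,u$ shows that $\varphi(l+1)$ is defined and smaller than $\varphi(l)$. Thus $\varphi$ takes $nr+1$ distinct values on $[k,k+\lambda]$. But there are at most $n$ old stamps and $r$ distances. □

**Lemma 4.2.** *Suppose that $Z$ is good for $D$. If at most $q$ distinct landmarks are occupied during $I$, then*
$$|I|+\lambda\le2^{q+1}\lambda.\tag{4.2}$$

*Proof.* The bound holds for empty intervals. We use induction on $q$, simultaneously for all intervals.

Suppose first that no landmark is occupied during $I$. Apply (4.1) to a node occupied at time $a$. Lemma 4.1 then excludes $a+\lambda\le b$, so $|I|\le\lambda$. This proves (4.2) in this case, and in particular for $q=0$.

Otherwise, among the landmarks occupied during $I$, let $v$ be one closest to $D$. The target $u$ given by (4.1) is closer to $D$, so it is never occupied during $I$. Lemma 4.1 therefore applies whenever $v$ is occupied at a time $k\le b-\lambda$.

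Let $\tau_1$ be the time at which $v$ is new. Let $\tau_2<\dots<\tau_p$ be all the later times in $I$ at which some landmark is new, so that $p\le q$. Put $\tau_{p+1}=b+1$, and partition $I$ into
$$I_0=[a,\tau_1),\qquad I_l=[\tau_l,\tau_{l+1}),\quad 1\le l\le p.$$
At most $q-p$ landmarks are occupied during $I_0$. By induction, $|I_0|+\lambda\le2^{q-p+1}\lambda$.

Now let $l\ge1$, and suppose that $v$ is occupied at a time $k\in I_l$. Then $\tau_{l+1}\le k+\lambda$. This follows from Lemma 4.1 if $k+\lambda\le b$, and from $\tau_{l+1}\le b+1$ otherwise. So $v$ can be occupied only at the last $\lambda$ times of $I_l$.

Delete those times, or all of $I_l$ if it is shorter, and call the remaining interval $I_l'$. Neither $v$ nor any landmark that is new at $\tau_{l+1},\dots,\tau_p$ is occupied during $I_l'$. This leaves at most $q-1-(p-l)$ landmarks. By induction,
$$|I_l|\le|I_l'|+\lambda\le2^{q-p+l}\lambda .$$
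Summing these estimates gives
$$|I|+\lambda\le\Big(2^{q-p+1}+\sum_{l=1}^p2^{q-p+l}\Big)\lambda=2^{q+1}\lambda.\qquad\square$$

**Theorem 4.3.** *With the least-recently-occupied rule, algorithm (2.1) satisfies $T\le(n-1)2^n$ for every nonnegative integer matrix with a strongly connected graph.*

*Proof.* The set $Z=\mathcal V$ is good for every $D$, since we may take $u$ to be the next node on a shortest path to $D$. At most $n-1$ nodes are occupied during a quiet interval, because a deficient node is not. Lemma 4.2 with $\lambda=1$ gives $|I|<2^n$, and Lemma 2.3(c) completes the proof. □

For larger $r$ we need a good set with $O(n/r)$ landmarks, but the nodes do not know the graph. They will try a fixed list of sets in turn. Sampling nodes so as to hit long paths is a standard idea [12]. We also use Harris's inequality [5]: for a random subset with independent memberships, the probability that several increasing events all occur is at least the product of their probabilities.

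**Lemma 4.4.** *Let $3\le r\le n$, and put $\rho=\lfloor r/3\rfloor$, $x=n/\rho$ and $J=\lceil2^{x+1}n^2\rceil$. There are sets $Z_1,\dots,Z_J\subseteq\mathcal V$, depending only on $n$ and $r$, with the following property. For every strongly connected graph on $\mathcal V$ and every nonempty $D$, some $Z_e$ is good for $D$ and has fewer than $4x$ elements.*

*Proof.* Write $d(v)=\operatorname{dist}(v,D)$. For $v\notin D$, choose a successor $\pi(v)$ with $d(\pi(v))=d(v)-1$. Put $\pi(v)=v$ on $D$. Call $w$ *essential* if $d(w)$ is a positive multiple of $\rho$ and $w=\pi^\rho(w')$ for some $w'$.

For each essential $w$, fix such a $w'$ and consider the $\rho$ nodes $w',\pi(w'),\dots,\pi^{\rho-1}(w')$. From any of them, $w$ is the first later node along $\pi$ at which $d$ is a multiple of $\rho$. These sets are therefore disjoint for different $w$, and there are at most $x$ essential nodes.

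Let $Q(w)=\{w,\pi(w),\dots,\pi^{\rho-1}(w)\}$. We claim that $Z$ is good if it meets $Q(w)$ for every essential $w$. If $d(v)\le r$, a nearest node of $D$ satisfies (4.1). Otherwise $d(v)>3\rho$. Follow $\pi$ from $v$ for at most $\rho-1$ steps, until $d$ is a multiple of $\rho$, and then for $\rho$ more steps. The node $w$ so reached is essential. Every element of $Q(w)$ is within distance $3\rho-2\le r$ of $v$ and is closer to $D$. This proves the claim.

Include each node in $Z$ independently with probability $1/\rho$. Each $Q(w)$ has $\rho$ elements and is met with probability at least $1-1/e>1/2$. By Harris's inequality, all of them are met with probability at least $2^{-x}$. Also,
$$\Pr(|Z|\ge4x)\le2^{-4x}\,\mathbb E\,2^{|Z|}=2^{-4x}(1+1/\rho)^n\le(e/16)^x\le4^{-x}.$$
Since $x\ge1$, the set $Z$ meets every $Q(w)$ and has fewer than $4x$ elements with probability at least $2^{-x-1}$.

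The probability that $J$ independent samples all fail is at most $e^{-n^2}$. The sets $Q(w)$ depend only on the map $\pi$, and there are at most $n^n<e^{n^2}$ such maps. Hence one list works for all of them. □

**Theorem 4.5.** *For $1\le r\le n$ there is a deterministic $r$-local rule with $T\le12n^5\,2^{25n/r}$ for every nonnegative integer matrix of order $n$ with a strongly connected graph. For $n\ge4$ and $1\le r\le n$,*
$$\max\Big\{2^{\lfloor(n+1)/(4r+3)\rfloor-1},\ n-2\Big\}\ \le\ T^*(n,r)\ \le\ 12n^5\,2^{25n/r}.\tag{4.3}$$
*Consequently $\log T^*(n,r)=\Theta(n/r+\log n)$, with absolute implied constants.*

*Proof.* For $r\le2$, Theorem 4.3 gives the upper bound. Let $r\ge3$, and take the list from Lemma 4.4. Divide time into blocks of length $\Lambda=\lceil2^{4x+1}\lambda\rceil$. Use the rules $R(Z_1),\dots,R(Z_J)$ cyclically, one per block.

A quiet interval with $(J+1)\Lambda$ elements contains $J$ consecutive complete blocks. In one of them, the landmark set is good for $D$ and has fewer than $4x$ elements. Lemma 4.2 says that this block has fewer than $\Lambda$ elements, which is false. Lemma 2.3(c) and $\lambda\le n^2$ therefore give
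$$T\le n(J+1)\Lambda\le n\cdot2^{x+2}n^2\cdot3n^22^{4x}=12n^52^{5x}.$$
Since $\lfloor r/3\rfloor\ge r/5$, we have $x\le5n/r$, and the upper bound follows.

For the lower bound $n-2$, take the cycle $1\to2\to\dots\to n\to1$ with the extra arc $1\to3$ and unit weights. Its only unit must travel from node 3 to node 1. The exponential lower bound follows from Theorem 3.1 when (3.1) holds, and is at most one otherwise. Taking logarithms in (4.3) proves the last statement. □

**Remark 4.6.** By Theorem 4.5, a rule with polynomial worst-case convergence time exists if and only if $r=\Omega(n/\log n)$. The nodes must therefore be able to see almost as far as the length of the longest possible path. For $r=1$, Theorems 3.1 and 4.3 show that the least-recently-occupied rule has the optimal order of exponent, while Proposition 3.3 shows that the round-robin and uniform rules do not.

## 5 Doubly Weighting Matrices and Postponed Corrections

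One might accept slow balancing as a cost paid once before optimization begins. However, the cost also affects the output. Following [3, 8], put $B=B(T)$ and $w=1+\max_i\sum_jb_{ij}$, and define the doubly weighting (that is, doubly stochastic) matrix $C$ by
$$c_{ij}=b_{ij}/w\quad(j\ne i),\qquad c_{ii}=1-\sum_{j\ne i}c_{ij}.$$
The minimum error estimation algorithm of [8] ends with the averaging iteration $q(k+1)=Cq(k)$.

**Proposition 5.1.** *Let $n\ge4$, and let $B(0)$ be a 0–1 matrix with out-degrees at most two. Suppose that (2.1), under any rule, stops at a time $1\le T<\infty$. Then there is a node $t$ such that, if $q(0)$ is the $t$th unit vector,*
$$q_t(k)-\frac1n>\frac14\qquad\text{for all }k<\frac T{4n}.$$

*Proof.* Take $t\in D(T-1)$. By Lemma 2.3(a), node $t$ was deficient at all earlier times, so its outgoing weights never changed. Hence $c_{tt}\ge1-2/w$. The total weight grows by at least one in every round, so $w>T/n$. Since $C$ is nonnegative,
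$$q_t(k)\ge c_{tt}^{\,k}\ge1-2k/w>1/2$$
for $k<T/(4n)$. □

On the graph given by Theorem 3.1, it follows that with probability at least $1/2$ either balancing never ends, or averaging needs at least $2^L/(4n)$ iterations to guarantee accuracy $1/4$ for inputs in $[0,1]^n$.

Finally, we show that immediate forwarding is essential to Theorem 3.1. A node that waits sends a signal, because its predecessors can see that it is still occupied. This signal is enough to run the push–relabel method of Goldberg and Tarjan [4].

In round $k$, let only the node $i\equiv k\pmod n$ act, and only if it is occupied. Let $\ell_i$ be the number of turns at which $i$ has waited. The node proceeds as follows.

1. If it has a deficient successor, it passes its whole surplus to one.
2. Otherwise, if it has a successor $j$ with $\ell_j<\ell_i$, it passes its whole surplus to one such successor.
3. Otherwise it waits.

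Node $j$ waited at its turn $k$ exactly when $\nu_j(k)>0$ and $\nu_j(k+1)>0$. Its predecessors can therefore compute $\ell_j$ from their views, and the algorithm is 1-local.

**Proposition 5.2.** *This algorithm balances every nonnegative integer matrix with a strongly connected graph within $2n^3$ rounds.*

*Proof.* A node waits only if $\ell_i\le\ell_j$ for all its successors $j$. Hence $\ell_i\le\ell_j+1$ always holds on every arc $i\to j$. A deficient node has never been occupied and has $\ell_j=0$. Thus $\ell_i\le n-1$ for all $i$, and there are at most $n(n-1)$ waits.

Consider the sum of $\ell_i$ over the occupied nodes. It starts at zero and is nonnegative. A wait raises it by one, an action of type 2 lowers it by at least one, and an action of type 1 does not raise it. So there are at most $n(n-1)$ actions of type 2.

As in Lemma 2.3, the number of nodes with nonzero imbalance never increases, and each action of type 1 decreases it. So there are at most $n-1$ actions of type 1.

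There are thus fewer than $2n^2$ actions in all, counting waits. Until the matrix is balanced, any $n$ consecutive rounds contain an action. □

## 6 Conclusions

For the weight-balancing algorithms of [8], we determined the order of the logarithm of the best worst-case convergence time for every observation radius. With one-hop observations every selection rule is exponential, and the least-recently-occupied rule has the optimal order of exponent. The lower bound also applies to other local algorithms that immediately forward integer surpluses. It does not apply to algorithms that wait, exchange other messages or use real weights.

The constants in our exponents do not match: for $r=1$, the optimal base lies between $2^{1/7}$ and $2$. Also, the total imbalance of our hard graphs grows with $n/r$. We do not know whether a 1-local rule can be polynomial on 0–1 matrices of bounded total imbalance.
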